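# The Approximation Threshold of Densest Tree with Node Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graph with edge capacities and positive node weights, the density of a subgraph is its total capacity divided by its total weight. For unit weights, Leibovich showed that finding a densest path or a densest tree is NP-hard, and gave approximation schemes with running time $n^{O(1/\varepsilon)}$. The case of general node weights was left open.

We settle this case for both problems. For trees there is a sharp threshold $\alpha^*=0.716\ldots$: for every fixed $\varepsilon>0$, ratio $\alpha^*-\varepsilon$ is achievable in deterministic polynomial time, while achieving ratio $\alpha^*+\varepsilon$ is NP-hard. The constant $\alpha^*$ comes from an extremal problem on Poisson branching processes.

For paths we give an approximation scheme that uses $2^{O(1/\varepsilon)}m\log n$ arithmetic operations on graphs with $n$ nodes and $m$ edges, for arbitrary positive node weights. The same bound holds for trees if the weights are within a constant factor of each other, and in particular for unit weights.

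## 1 Introduction

### 1.1 Density problems with node weights

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges, rational edge capacities $c(e)\ge 0$, and rational node weights $w(v)>0$. For a subgraph $H$, write $c(H)$ for the capacity of its edges and $w(H)$ for the weight of its nodes. The *density* of $H$ is $\sigma(H)=c(H)/w(H)$. Our main subject is the following problem.

**Node-Weighted Densest Tree:**
*Instance:* A graph $G$ with edge capacities $c$ and node weights $w$.
*Objective:* Find a tree $T\subseteq G$ that maximizes $\sigma(T)$.

In Node-Weighted Densest Path the solution must be a path. The cases $w\equiv 1$ are called Densest Tree and Densest Path. An $\alpha$-approximation algorithm returns a solution of density at least $\alpha\cdot\mathsf{opt}$, where $\mathsf{opt}$ is the optimal density. We assume that $G$ has no isolated nodes and that some capacity is positive. We denote by $\sigma_0>0$ the largest density of a single edge.

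Leibovich [15, Theorem 1.1] proved that Densest Path and Densest Tree are NP-hard and that each has a PTAS. The schemes cut an optimal solution into small pieces and enumerate all candidates for a piece, in time $n^{O(1/\varepsilon)}$. The thesis ends by asking how to handle node weights. For trees the cutting argument then fails: a star with a very heavy center may have no small piece of comparable density.

### 1.2 This paper

Our main result determines the approximability of the node-weighted tree problem.

**Theorem 1.1** *The constant $\alpha^*$ of Definition 2.1 satisfies $0.716<\alpha^*<0.717$, and the following holds for every fixed $\varepsilon>0$.*

1. *Node-Weighted Densest Tree has a deterministic polynomial time $(\alpha^*-\varepsilon)$-approximation algorithm.*
2. *It is NP-hard to approximate Node-Weighted Densest Tree within $\alpha^*+\varepsilon$, even on bipartite graphs with polynomially bounded integer capacities and weights.*

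Thus the PTAS for trees does not extend to arbitrary node weights, unless P = NP. The PTAS for paths does extend. Moreover, in both schemes of [15] the dependence on $\varepsilon$ can be moved out of the exponent of $n$.

**Theorem 1.2** *Let $0<\varepsilon<1$. A $(1-\varepsilon)$-approximation can be computed deterministically with $2^{O(1/\varepsilon)}m\log n$ arithmetic operations for Node-Weighted Densest Path, and with $2^{O(\Delta/\varepsilon)}m\log n$ arithmetic operations for Node-Weighted Densest Tree, where $\Delta=\max_v w(v)/\min_v w(v)$.*

Section 2 defines $\alpha^*$ by a concave program. A near-optimal solution of this program gives the parameters of our algorithm (Section 3), and a Lagrange multiplier gives the capacities in the hardness construction (Section 4). Theorem 1.2 is much simpler. It combines the decomposition method of [15] with color coding [1], and is proved in Section 5.

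### 1.3 Some previous work

We know of no improvement of the schemes in [15], and of no published approximation ratio for Node-Weighted Densest Tree. Ratio $1/2$ is easy to obtain: a tree splits into stars so that each node lies in at most two of them, and a densest star can be found by sorting.

Other ratio objectives for trees have been studied. Klau et al. [13] and Carlson and Eppstein [5] give exact algorithms when the input graph is itself a tree. Kao et al. [12] consider density maximization with side constraints. Hermans, Leus and Matuschke [11] give a $1/2$-approximation for a rooted problem in which node profit is divided by edge length. In our problem there is no root, and nodes and edges play the opposite roles.

We use several known techniques. The rounding in Section 3.1 is a rescaled form of the tree rounding of Garg, Konjevod and Ravi [7]. Byrka and Rybicki [4] (see also [3]) applied that rounding to a linear program on a tree of paths for multi-level facility location, with a recursive bound on the covering probability. The clustering in Section 3.2 is Kruskal's algorithm with a deactivation rule in the spirit of Goemans and Williamson [8].

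Lemma 4.2 is a version of Feige's hardness theorem for maximum coverage [6]. Its tradeoff between the number of sets and their coverage was exploited by Guha and Khuller [9]. Recursive compositions of covering instances were used by Halperin and Krauthgamer [10] and, closest to ours, by Krishnaswamy and Sviridenko [14].

The new steps are the reduction from density to coverage, the averaging over all roots inside an optimal tree, and the duality that makes the upper and lower bounds meet.

## 2 The constant $\alpha^*$

### 2.1 Profiles

For $a>0$ and $b\ge0$ let $\varphi(a,b)=a(1-e^{-b/a})$, and let $\varphi(0,b)=0$. Let $g(\theta)=1-\theta+\theta\ln\theta$, with $g(0)=1$. The function $g$ is nonnegative on $[0,1]$, and differentiation gives

$$\varphi(a,b)=\min_{0\le\theta\le1}\big(g(\theta)\,a+\theta\, b\big). \tag{1}$$

For nonnegative arguments define

$$\psi(y_0)=y_0,\qquad \psi(y_0,\dots,y_k)=\varphi\big(y_0,\psi(y_1,\dots,y_k)\big).$$

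**Claim 2.1** *The function $\psi$ is continuous, nondecreasing, concave and positively homogeneous, and hence superadditive. For $k\ge1$ we have $\psi(y_0,\dots,y_k)\le\min\{y_0,\psi(y_1,\dots,y_k)\}$.*

**Proof:** By (1), $\varphi$ is nondecreasing, concave and positively homogeneous, and $0\le\varphi(a,b)\le\min\{a,b\}$. The last bound also gives continuity at $a=0$. The claim follows by induction on $k$. □

**Definition 2.1** A *profile* is a sequence $y=(y_0,y_1,\dots)$ of nonnegative reals with $y_0=1$ and finitely many nonzero terms. Let

$$Y(y)=\sum_{k\ge1}y_k,\qquad Z(y)=\sum_{k\ge0}\psi(y_0,\dots,y_k),$$

$$Z^*=\sup\{Z(y): y\text{ is a profile with } Y(y)\le Z(y)\},\qquad \alpha^*=\frac{Z^*}{Z^*+1}.$$

To interpret the definition, start a branching process with one individual, and give each member of generation $k-1$ a Poisson number of children with mean $y_k/y_{k-1}$. Then $Y$ is the expected number of descendants, and $Z$ is the expected number of nonempty generations.

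The profiles form a convex set, on which $Y$ is linear and $Z$ is concave. The *trivial profile* $(1,0,0,\dots)$ has $Y=0$ and $Z=1$.

**Lemma 2.2** *$2.522<Z^*<2.533$, and thus $0.716<\alpha^*<0.717$.*

**Proof:** For the lower bound, take $y_k=1.16\cdot0.54^{k-1}$ for $1\le k\le12$, and $y_k=0$ for $k>12$. Then $Y<1.16/0.46<2.522$. Let $s_0=1$ and $s_j=1-e^{-0.54s_{j-1}}$. For $k=1,\dots,12$ we have $\psi(y_0,\dots,y_k)=1-e^{-1.16s_{k-1}}$. Rounded down, these numbers are

$$.6865,\ .3836,\ .2086,\ .1128,\ .0609,\ .0329,\ .0177,\ .0095,\ .0051,\ .0027,\ .0015,\ .0008.$$

Hence $Z\ge2.5226>Y$.

For the upper bound, let $(\theta_0,\dots,\theta_6)=(0,\,.34,\,.61,\,.78,\,.88,\,.94,\,.97)$, and let $\theta_j=1$ for $j\ge7$. For $j\ge1$ put $b_j=\theta_j\,g(\theta_{j-1}/\theta_j)$. We have $b_1=\theta_1$, and for $k\ge2$ equation (1) gives

$$\theta_k\,\psi(y_1,\dots,y_k)\le b_ky_1+\theta_{k-1}\,\psi(y_2,\dots,y_k).$$

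By induction, $\theta_k\psi(y_1,\dots,y_k)\le\sum_{i=1}^kb_{k+1-i}\,y_i$. Using (1) again, every profile satisfies

$$\psi(y_0,\dots,y_k)\le g(\theta_k)+\sum_{i=1}^kb_{k+1-i}\,y_i .$$

Direct evaluation gives

$$\sum_{k\ge0}g(\theta_k)<1.4177,\qquad \sum_{j\ge1}b_j=1-\sum_{j=1}^6\theta_j\ln\frac{\theta_{j+1}}{\theta_j}<0.4402 .$$

Summing over $k$, we get $Z\le1.4177+0.4402\,Y$. If $Y\le Z$, then $Z\le1.4177/0.5598<2.533$. □

### 2.2 Primal and dual solutions

**Definition 2.2** A *schedule* of depth $h$ is a pair of rational sequences $y=(y_0,\dots,y_h)$ and $z=(z_0,\dots,z_h)$ with $y_0=1$, $y_k>0$ and $0\le z_k\le\psi(y_0,\dots,y_k)$ for $0\le k\le h$. We set $y_k=z_k=0$ for $k>h$.

**Lemma 2.3** *For every $\varepsilon>0$ there are a positive rational $R>Z^*-\varepsilon$ and schedules $(y,z)$ and $(\hat y,\hat z)$ such that*

$$\sum_{k=0}^dz_k+R\hat z_d\ge R\quad(d\ge0),\qquad\qquad \sum_{k=1}^dy_k+R\hat y_d\le R\quad(d\ge1). \tag{2}$$

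**Proof:** Take a profile $y$ with $Y\le Z$ and $Z>Z^*-\varepsilon$. Move it slightly towards the trivial profile. By concavity we now have $Y<Z$, and still $Z>Z^*-\varepsilon$. By continuity we may assume that, for some $h\ge1$, the terms $y_1,\dots,y_h$ are positive rationals and all later terms are zero. Choose rationals $0\le z_k\le\psi(y_0,\dots,y_k)$ so that $R=\sum_kz_k$ exceeds both $Y$ and $Z^*-\varepsilon$. Let

$$\hat y_0=1,\qquad \hat y_d=\frac1R\sum_{k>d}y_k\quad(d\ge1),\qquad \hat z_d=\frac1R\sum_{k>d}z_k\quad(d\ge0).$$

Then (2) holds. Since $R\hat y_0\ge\sum_{i\ge1}y_i$, Claim 2.1 gives

$$R\,\psi(\hat y_0,\dots,\hat y_d)\ \ge\ \sum_{i\ge1}\psi(y_i,\dots,y_{i+d})\ \ge\ \sum_{i\ge1}\psi(y_0,\dots,y_{i+d})\ \ge\ R\hat z_d .$$

Thus $(\hat y,\hat z)$ is a schedule of depth $h-1$. □

**Lemma 2.4** *There is $\mu$ with $0\le\mu\le Z^*-1$ such that $(1+\mu)Z(y)-\mu Y(y)\le Z^*$ for every profile $y$.*

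**Proof:** Let $W$ be the set of points $(s,t)\in\mathbb R^2$ such that $s\le Z(y)-Y(y)$ and $t\le Z(y)$ for some profile $y$. This set is convex and misses the quadrant $\{s>0,\ t>Z^*\}$. A separating line gives $\mu_1,\mu_2\ge0$, not both zero, with $\mu_1s+\mu_2t\le\mu_2Z^*$ on $W$. The trivial profile shows that $(1,1)\in W$. Hence $\mu_2>0$, and $\mu=\mu_1/\mu_2$ has both properties. □

## 3 Algorithm for Node-Weighted Densest Tree

Throughout this section we fix a rational $0<\varepsilon<1/2$, and take $R$ and the two schedules from Lemma 2.3. These are constants that do not depend on the input.

### 3.1 General framework

We first treat an auxiliary problem in which profits are separated from connection costs.

**Covering Tree:**
*Instance:* A set of *hubs* with prices $\rho(v)\ge0$; a *link value* $0\le\kappa(uv)\le\min\{\rho(u),\rho(v)\}$ for every pair of hubs; a set of *items* with profits $p(i)\ge0$; and for every hub $v$, the set $\Gamma(v)$ of items that it *covers*.
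*Objective:* Find a *hub tree*, that is, a tree $H$ in the complete graph on the hubs, of positive value

$$\mathrm{val}(H)=p\Big(\bigcup_{v\in V(H)}\Gamma(v)\Big)+\kappa(H)-\rho(H).$$

Here $\kappa(H)$ is summed over the links of $H$, and $\rho(H)$ over its hubs.

**Theorem 3.1** *There is a deterministic polynomial time algorithm that finds a hub tree of positive value whenever some hub tree $H$ satisfies $R\cdot\mathrm{val}(H)>\rho(H)$.*

Consider a hub $r$ and any fixed schedule $(y,z)$, of depth $h$. A *route* is a sequence $q=(v_0,\dots,v_j)$ of distinct hubs with $v_0=r$ and $j\le h$. We write $|q|=j$ and $\Gamma(q)=\Gamma(v_j)$. For $j\ge1$ let $a(q)=\rho(v_j)-\kappa(v_{j-1}v_j)\ge0$. We write $s\succeq q$ if $q$ is a prefix of $s$, possibly equal to $s$.

The following linear program has nonnegative variables $x_q$ and $x_{q,i}$, where $x_{q,i}$ is fixed to zero if $i\notin\Gamma(q)$. It has polynomial size, and we denote its optimum by $\mathrm{LP}(r,y,z)$.

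$$\begin{aligned}
\max\quad&\sum_{q,i}z_{|q|}\,p(i)\,x_{q,i}-\sum_{|q|\ge1}y_{|q|}\,a(q)\,x_q-\rho(r)\\
\text{s.t.}\quad&x_{(r)}=1,\\
&x_s\le x_q&&\text{for all } s\succeq q,\\
&\sum_{s\succeq q}x_{s,i}\le x_q&&\text{for all } q,i.
\end{aligned}$$

**Lemma 3.2** *A hub tree of value at least $\mathrm{LP}(r,y,z)$ can be computed in deterministic polynomial time.*

**Proof:** Compute an optimal solution $x$, and discard the routes with $x_q=0$. Let $M$ be a positive integer with $M\ge y_{j+1}/y_j$ for all $j<h$.

Build a rooted tree of copies of routes. Its root is a copy of $(r)$. A copy of $q$, with $|q|=j$, has as children $M$ copies of every route $q'$ that extends $q$ by one hub. Each such child receives an independent coin with success probability

$$\xi(q')=\frac{y_{j+1}\,x_{q'}}{M\,y_j\,x_q}\le1 .$$

A copy is *selected* if all coins on its path from the root succeed. The tree has polynomial size, and the expected number of selected copies of $q$ is $y_{|q|}x_q$.

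Let $\Phi$ be the profit of the items covered by the last hubs of the selected copies, minus the sum of $a(q)$ over the selected non-root copies, minus $\rho(r)$. For every hub $v\ne r$ that ends a selected copy, take such a copy of minimum depth and link $v$ to the preceding hub. The preceding hub ends a selected copy of smaller depth, so these links form a hub tree. Its value is at least $\Phi$, because $a\ge0$.

Fix an item $i$. Given that a copy of $q$ is selected, let $\pi(q)$ be the probability that $i$ is covered by this copy or by a selected descendant. We prove by downward induction on $j=|q|$ that

$$\pi(q)\ge\sum_{s\succeq q}\frac{x_{s,i}}{x_q}\cdot\frac{\psi(y_j,\dots,y_{|s|})}{y_j}. \tag{3}$$

The coefficients $x_{s,i}/x_q$ sum to at most $1$. If $i\in\Gamma(q)$, then $\pi(q)=1$, and (3) follows from Claim 2.1. Otherwise $x_{q,i}=0$. In that case, with $q'$ ranging over the extensions of $q$ by one hub, the induction hypothesis gives

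$$1-\pi(q)=\prod_{q'}\big(1-\xi(q')\pi(q')\big)^M\le\exp\Big(-\sum_{s\succ q}\frac{x_{s,i}}{x_q}\cdot\frac{\psi(y_{j+1},\dots,y_{|s|})}{y_j}\Big).$$

At a leaf the product and the sum are empty. The function $1-e^{-t}$ is concave and vanishes at $0$, so

$$\pi(q)\ge\sum_{s\succ q}\frac{x_{s,i}}{x_q}\Big(1-e^{-\psi(y_{j+1},\dots,y_{|s|})/y_j}\Big).$$

By the definition of $\psi$, this is (3).

At the root, (3) shows that $i$ is covered with probability at least $\sum_sz_{|s|}x_{s,i}$. Hence $\mathbb E[\Phi]\ge\mathrm{LP}(r,y,z)$.

After any set of coins is fixed, the conditional expectation of $\Phi$ can be computed exactly in polynomial time. Indeed, selection probabilities are products along paths, and covering probabilities are computed bottom-up by a product formula as above. We may therefore fix the coins one at a time without decreasing the expectation. □

**Proof of Theorem 3.1:** The algorithm applies Lemma 3.2 to every hub with each of the two schedules, and returns the best tree found. It suffices to show that one of these programs has a positive optimum.

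Root $H$ at any hub $r$, and let $d(u)$ be the depth of $u$. Assign every item covered by $H$ to one hub of $H$ that covers it, and let $p_u$ be the profit assigned to $u$. For $u\ne r$ with parent $u'$, let $a_u=\rho(u)-\kappa(u'u)\ge0$. Then

$$\mathrm{val}(H)=\sum_up_u-\sum_{u\ne r}a_u-\rho(r).$$

For $v\in V(H)$, consider the program with root $v$. Set $x_q=1$ for the routes that descend from $v$ in $H$, and set $x_{q,i}=1$ if in addition $i$ is assigned to the last hub of $q$. Set all other variables to zero. This solution is feasible. With $H_v$ denoting the subtree rooted at $v$, we obtain

$$\mathrm{LP}(v,y,z)\ge\sum_{u\in H_v}z_{d(u)-d(v)}\,p_u-\sum_{u\in H_v-v}y_{d(u)-d(v)}\,a_u-\rho(v).$$

The same holds for $(\hat y,\hat z)$. A hub $u$ has exactly one ancestor at each distance $0,\dots,d(u)$. Therefore

$$\begin{aligned}
\sum_{v\in V(H)}\mathrm{LP}(v,y,z)+R\cdot\mathrm{LP}(r,\hat y,\hat z)\ \ge\ &\sum_up_u\Big(\sum_{k=0}^{d(u)}z_k+R\hat z_{d(u)}\Big)\\
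&-\sum_{u\ne r}a_u\Big(\sum_{k=1}^{d(u)}y_k+R\hat y_{d(u)}\Big)-\rho(H)-R\rho(r).
\end{aligned}$$

By (2), the right side is at least $R\cdot\mathrm{val}(H)-\rho(H)>0$. □

### 3.2 Reduction to Covering Tree

Fix a target density $\lambda>0$. Let $\omega=\lambda w$, and define the *gain* of a forest $F\subseteq G$ by $\mathrm{gain}(F)=c(F)-\omega(F)$. A forest of positive gain has a component of density greater than $\lambda$.

**Lemma 3.3** *In polynomial time one can either find a tree of positive gain, or construct a Covering Tree instance with the following properties.*

1. *For every tree $T\subseteq G$ there is a hub tree $H$ with $\mathrm{val}(H)\ge\mathrm{gain}(T)$ and $\rho(H)\le\omega(T)$.*
2. *From every hub tree $H$ one can compute in polynomial time a forest $F\subseteq G$ with $\mathrm{gain}(F)\ge\mathrm{val}(H)$.*

We maintain a partition of $V$ into *clusters*. Each cluster $K$ has a spanning tree $T_K$ and a *deficit* $\mathrm{def}(K)=\omega(K)-c(T_K)$. The procedure is as follows.

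1. Make every node a cluster.
2. Scan the edges in nonincreasing order of capacity. If $e$ joins distinct clusters $K_1,K_2$ and $c(e)\ge\max\{\mathrm{def}(K_1),\mathrm{def}(K_2)\}$, merge them, with spanning tree $T_{K_1}+e+T_{K_2}$.

A merged cluster has deficit $\mathrm{def}(K_1)+\mathrm{def}(K_2)-c(e)$, which is at most the deficit of either part. If some deficit becomes negative, we have found a tree of positive gain. Assume that this does not happen. The hubs are the final clusters $D$, with prices $\rho(D)=\mathrm{def}(D)$. Since deficits never increase,

$$0\le\rho(D)\le\omega(v)\qquad\text{for all } v\in D. \tag{4}$$

The capacities and the prices divide $(0,\infty)$ into open *intervals*. Below, $\tau$ always lies in one of these intervals. Let $G_\tau$ be the spanning subgraph of $G$ formed by the edges of capacity greater than $\tau$. The *$\tau$-clusters* are the clusters present when exactly these edges have been scanned. Each of them induces a connected subgraph of $G_\tau$.

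A hub $D$ is *heavy* at $\tau$ if $\rho(D)>\tau$. A $\tau$-cluster is *light* if the hub containing it is not heavy. All these notions depend only on the interval of $\tau$.

**Claim 3.4** *Every heavy hub is a $\tau$-cluster, and no edge of $G_\tau$ joins two distinct light $\tau$-clusters.*

**Proof:** A $\tau$-cluster inside a heavy hub $D$ has deficit at least $\rho(D)>\tau$. No later edge can merge it, so it equals $D$.

Now let an edge $e$ of $G_\tau$ join two distinct $\tau$-clusters. When $e$ was scanned, one of its ends lay in a cluster of deficit greater than $c(e)>\tau$. That cluster never merged again, so it is a heavy hub. □

The rest of the Covering Tree instance is defined as follows.

- For every bounded interval $I$ and every $\tau$-cluster $K$ that is light for $\tau\in I$, there is an item $(K,I)$. Its profit is the length of $I$.
- A hub $D$ covers $(K,I)$ if, for $\tau\in I$, the hub $D$ is heavy and an edge of $G_\tau$ joins $D$ to $K$.
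- Two hubs are *linked on $I$* if, for $\tau\in I$, both are heavy, and they are either adjacent in $G_\tau$ or cover a common item $(K,I)$. Their link value $\kappa$ is the largest right endpoint of an interval on which they are linked, or $0$ if there is none.

The instance has polynomial size, and $\kappa(DD')\le\min\{\rho(D),\rho(D')\}$.

Let $S\subseteq V$ be a union of hubs. Write $\mathrm{gain}(S)$ for the gain of a maximum capacity spanning forest of $G[S]$. Let $A_\tau(S)$ be the number of light $\tau$-clusters in $S$ that are adjacent in $G_\tau$ to a heavy hub in $S$. Let $B_\tau(S)$ be the number of components of $G_\tau[S]$ that contain a heavy hub.

**Claim 3.5** $\displaystyle\mathrm{gain}(S)=\int_0^\infty\big(A_\tau(S)-B_\tau(S)\big)\,d\tau$.

**Proof:** Let $L_\tau(S)$ be the number of light $\tau$-clusters in $S$, and let $N_\tau(S)$ be the number of components of $G_\tau[S]$. By Kruskal's algorithm, a maximum spanning forest of $G[S]$ has capacity $\int_0^\infty(|S|-N_\tau(S))\,d\tau$.

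Consider a hub $D$. The number of edges of $T_D$ in $G_\tau$ is $|D|-1$ if $\tau<\rho(D)$, and is $|D|-L_\tau(D)$ otherwise. In the first case $L_\tau(D)=0$. Hence

$$\omega(D)=\rho(D)+c(T_D)=\int_0^\infty\big(|D|-L_\tau(D)\big)\,d\tau .$$

It follows that $\mathrm{gain}(S)=\int_0^\infty(L_\tau(S)-N_\tau(S))\,d\tau$. By Claim 3.4, the components of $G_\tau[S]$ without a heavy hub are exactly the light $\tau$-clusters in $S$ that are not counted by $A_\tau(S)$. Thus $N_\tau(S)-B_\tau(S)=L_\tau(S)-A_\tau(S)$, and the claim follows. □

**Claim 3.6** *If $S$ is the union of the hubs that meet a tree $T$, then $\mathrm{gain}(S)\ge\mathrm{gain}(T)$.*

**Proof:** We show by induction on the merges that for every cluster $K$ and every nonempty $X\subseteq K$ there is $J\subseteq E(T_K)$ with two properties: each component of $(K,J)$ contains exactly one node of $X$, and $c(J)\ge\omega(K\setminus X)$.

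This is clear for singletons. Let $K$ be formed from $K_1,K_2$ by the edge $e$. If $X$ meets both parts, take the union of the two sets given by induction. If, say, $X\subseteq K_1$, add $e$ and $E(T_{K_2})$ to the set for $K_1$. This suffices, since $c(e)+c(T_{K_2})\ge\omega(K_2)$ by the merging rule.

Apply this to every hub $D$ that meets $T$, with $X=D\cap V(T)$. Adding the resulting edges to $T$ gives a spanning tree of $G[S]$ whose gain is at least that of $T$. □

**Proof of Lemma 3.3:** For a hub tree $H$, let $A'_\tau(H)$ be the number of items $(K,I)$ with $\tau\in I$ that $H$ covers. A link of value greater than $\tau$ joins two heavy hubs. Let $B'_\tau(H)$ be the number of components of the forest formed by the heavy hubs of $H$ and its links of value greater than $\tau$. This is the number of those hubs minus the number of those links, so

$$\mathrm{val}(H)=\int_0^\infty\big(A'_\tau(H)-B'_\tau(H)\big)\,d\tau. \tag{5}$$

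*Property 1.* Let $S$ be as in Claim 3.6, and let $H$ be a spanning tree of maximum total link value on the hubs in $S$. By (4), $\rho(H)\le\omega(T)$. Clearly $A'_\tau(H)\ge A_\tau(S)$.

Take a path in $G_\tau[S]$ between two heavy hubs. By Claim 3.4, each maximal stretch of the path outside the heavy hubs stays within one light $\tau$-cluster. So consecutive distinct heavy hubs on the path have link value greater than $\tau$. Since $H$ is a maximum spanning tree, they are also connected in $H$ by links of value greater than $\tau$. Hence $B'_\tau(H)\le B_\tau(S)$. Now (5) and Claims 3.5 and 3.6 give $\mathrm{val}(H)\ge\mathrm{gain}(S)\ge\mathrm{gain}(T)$.

*Property 2.* Let $S$ be the union of the hubs of $H$ and of the hubs that contain the cluster of an item covered by $H$. Then $A_\tau(S)\ge A'_\tau(H)$. We make two observations.

First, let $D'\subseteq S$ be a hub outside $H$ that is heavy at $\tau$. It contains the cluster of an item $(K,I)$ covered by some hub $D$ of $H$. For $\tau'\in I$ we have $\rho(D)>\tau'>\rho(D')>\tau$. Thus $D$ is heavy at $\tau$ and is adjacent to $D'$ in $G_{\tau'}\subseteq G_\tau$. So every component counted by $B_\tau(S)$ contains a heavy hub of $H$.

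Second, the ends of a link of $H$ of value greater than $\tau$ are linked on an interval containing some $\tau'>\tau$. They are therefore connected in $G_{\tau'}[S]$, and so in $G_\tau[S]$.

Together these give $B_\tau(S)\le B'_\tau(H)$. By (5) and Claim 3.5, a maximum spanning forest of $G[S]$ has gain at least $\mathrm{val}(H)$. □

### 3.3 Proof of the first part of Theorem 1.1

Every edge $uv$ satisfies $c(uv)\le\sigma_0(w(u)+w(v))$, so $\sigma_0\le\mathsf{opt}\le n\sigma_0$. The algorithm is as follows.

1. For every $\lambda=\frac12\sigma_0(1+\varepsilon)^j\le n\sigma_0$, where $j=0,1,\dots$, apply Lemma 3.3. If it returns a tree, record the tree. Otherwise run the algorithm of Theorem 3.1, convert its output into a forest, and record the components.
2. Return the densest recorded tree.

Let $T$ be an optimal tree and let $\lambda^*=\frac R{R+1}\mathsf{opt}$. As $R>2$, one of the values tried satisfies $\lambda^*/(1+\varepsilon)\le\lambda<\lambda^*$. For this value,

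$$R\cdot\mathrm{gain}(T)-\omega(T)=R\,c(T)-(R+1)\lambda\,w(T)>0 .$$

Suppose that Lemma 3.3 does not directly return a tree of positive gain. Then its first property gives a hub tree $H$ with $R\cdot\mathrm{val}(H)>\rho(H)$. Theorem 3.1 finds a hub tree of positive value, and the second property turns it into a forest of positive gain. In either case we record a tree of density greater than

$$\lambda\ge\frac{R}{(R+1)(1+\varepsilon)}\,\mathsf{opt}\ge(\alpha^*-2\varepsilon)\,\mathsf{opt}.$$

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

## 4 Hardness of Node-Weighted Densest Tree

### 4.1 A gap problem for coverage

Our starting point is the following problem.

**Label Cover:**
*Instance:* A biregular bipartite graph with sides $A,B$, a label set $\Sigma$, and a map $\pi_{ab}:\Sigma\to\Sigma$ for every edge $ab$.
*Objective:* Find $f:A\cup B\to\Sigma$ that satisfies $\pi_{ab}(f(a))=f(b)$ on as many edges as possible.

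**Theorem 4.1 ([2, 17]; see [6] for regularity)** *For every $\gamma>0$ there is a finite label set $\Sigma$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\gamma$ fraction can be satisfied.*

We need Feige's theorem [6] with bounded element frequency and for subfamilies of every size, so we include a proof. Families of sets are indexed and may contain repeated sets.

**Lemma 4.2** *For every $0<\delta<1$ there is an integer $d$ such that the following problem is NP-hard. We are given a universe $U$, an integer $\ell$, and a family $\mathcal S$ of subsets of $U$ of size $|U|/\ell$ each, with every element in at most $d$ sets. We must distinguish between two cases.*

- *Yes: some $\ell$ sets of $\mathcal S$ partition $U$.*
- *No: every $\mathcal F\subseteq\mathcal S$ covers at most a $1-e^{-|\mathcal F|/\ell}+\delta$ fraction of $U$.*

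**Proof:** Let $t_0=\ln(1/\delta)$. Choose integers $k\ge1+3/\delta$ and $\Lambda\ge3kt_0/\delta$, and apply Theorem 4.1 with $\gamma=\delta/(3k^2\Lambda^2)$.

The elements of $U$ are the tuples $(b,a_1,\dots,a_k,x)$, where $b\in B$, the $a_i$ are neighbors of $b$ (not necessarily distinct), and $x:\Sigma\to\{1,\dots,k\}$. For $a\in A$ and $\beta\in\Sigma$, the set $S_{a,\beta}$ contains this tuple if $a_i=a$ and $x(\pi_{ab}(\beta))=i$ for some $i$. Let $\ell=|A|$ and $d=k|\Sigma|$.

Every element lies in at most $d$ sets. In a uniformly random element, each $a_i$ is uniform in $A$. Thus the $k$ events defining $S_{a,\beta}$ have probability $1/(k\ell)$ each. They are disjoint, so $|S_{a,\beta}|=|U|/\ell$.

If $f$ satisfies all edges, then the $\ell$ sets $S_{a,f(a)}$ cover every tuple, as is seen by taking $i=x(f(b))$. By their sizes, they partition $U$.

Suppose that at most a $\gamma$ fraction of the edges can be satisfied. Let $\mathcal F\subseteq\mathcal S$ and $t=|\mathcal F|/\ell$. We may assume $t\le t_0$, since otherwise the required bound is trivial. The lists $L(a)=\{\beta:S_{a,\beta}\in\mathcal F\}$ have average size $t$. For a random element, let $M_i=\pi_{a_ib}(L(a_i))$.

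For $i\ne j$, let $\eta$ be the probability that $|L(a_i)|,|L(a_j)|\le\Lambda$ and $M_i\cap M_j\ne\emptyset$. Label each $a$ by a random member of $L(a)$. Independently, label each $b$ by the projection of a random member of the list of a random neighbor. Use an arbitrary label when a list is empty. In expectation this satisfies at least an $\eta/\Lambda^2$ fraction of the edges, so $\eta\le\Lambda^2\gamma$. By Markov's inequality and a union bound, the sets $M_i$ are pairwise disjoint except with probability at most

$$kt_0/\Lambda+k^2\Lambda^2\gamma\le2\delta/3 .$$

If they are disjoint, then the element is uncovered with probability $(1-1/k)^{\sum_i|M_i|}\ge(1-1/k)^{\sum_i|L(a_i)|}$ over the choice of $x$. By Jensen's inequality, the uncovered fraction of $U$ is at least

$$(1-1/k)^{kt}-\frac{2\delta}3\ \ge\ e^{-t}e^{-t/(k-1)}-\frac{2\delta}3\ \ge\ e^{-t}-\frac1{k-1}-\frac{2\delta}3\ \ge\ e^{-t}-\delta .$$

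□

### 4.2 Composing the set system

Take an instance from Lemma 4.2. For each $u\in U$, give the sets $S\ni u$ distinct numbers $\iota(u,S)\in\{1,\dots,d\}$. Let $\Omega_0$ be a single point, and let $\Omega_j=U\times(\Omega_{j-1})^d$.

With every sequence $s\in\mathcal S^j$ we associate a set $X(s)\subseteq\Omega_j$. For the empty sequence this set is $\Omega_0$. For a sequence $(S,s)$ with first term $S$, it is

$$X(S,s)=\{(u,\xi_1,\dots,\xi_d):\ u\in S,\ \xi_{\iota(u,S)}\in X(s)\}.$$

For a set $Q$ of sequences, let $Q_S=\{s:(S,s)\in Q\}$. For $Q\subseteq\mathcal S^j$, let $\mathrm{cov}(Q)$ be the fraction of $\Omega_j$ covered by the sets $X(s)$ with $s\in Q$. Distinct sets containing $u$ use distinct coordinates. Hence, for $j\ge1$,

$$\mathrm{cov}(Q)=\mathbb E_{u\in U}\Big[1-\prod_{S\ni u}\big(1-\mathrm{cov}(Q_S)\big)\Big]. \tag{6}$$

In particular, prefixing all sequences of $Q$ by the same set divides $\mathrm{cov}(Q)$ by $\ell$.

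Let $Q$ be a finite nonempty set of sequences that is closed under taking prefixes, and let $Q^i$ consist of its members of length $i$. The *profile of $Q$* is given by $y_i=|Q^i|/\ell^i$.

**Claim 4.3** *In the No case, $\mathrm{cov}(Q^i)\le\psi(y_0,\dots,y_i)+\delta(y_0+\dots+y_{i-1})$ for every $i\ge0$.*

**Proof:** We use induction on $i$. For $i=0$ both sides equal $1$. For $i\ge1$, let $m_S=\mathrm{cov}((Q_S)^{i-1})$. By (6), $\mathrm{cov}(Q^i)$ is the expected fraction of $U$ covered when each $S$ is chosen independently with probability $m_S$. The No condition and Jensen's inequality give

$$\mathrm{cov}(Q^i)\le1-\exp\Big(-\frac1\ell\sum_Sm_S\Big)+\delta .$$

Every nonempty $Q_S$ is closed under prefixes, and the profiles $y^S$ of these sets satisfy $\frac1\ell\sum_Sy^S_j=y_{j+1}$. By the induction hypothesis and Claim 2.1,

$$\frac1\ell\sum_Sm_S\le\psi(y_1,\dots,y_i)+\delta(y_1+\dots+y_{i-1}).$$

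The claim follows, since $y_0=1$ and $1-e^{-t}$ is increasing and $1$-Lipschitz for $t\ge0$. □

### 4.3 Proof of the second part of Theorem 1.1

Let $\mu$ be as in Lemma 2.4, and put $P=1+\mu$ and $C=Z^*-\mu$. Both are positive, and $P+C=Z^*+1$. Fix a large integer $h$, and take an instance of Lemma 4.2 with $\delta=1/h^2$. Construct a graph $G$ as follows.

1. For $0\le j\le h$, every sequence $s\in\mathcal S^j$ is an *inner node* of weight $\ell^{-j}$. If $j\ge1$, join $s$ to its prefix of length $j-1$ by an edge of capacity $C\ell^{-j}$.
2. For $0\le j\le h$, every $\xi\in\Omega_j$ is an *outer node*. Join it to every $s\in\mathcal S^j$ with $\xi\in X(s)$ by an edge of capacity $P/|\Omega_j|$.
3. Give the outer nodes equal weights that sum to $1$.

Since $d$ and $h$ are constants, $G$ has polynomial size. It is bipartite, because the inner nodes induce a tree and all neighbors of an outer node have the same depth.

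**Lemma 4.4** *In the Yes case, $\mathsf{opt}\ge(Z^*+1)\,h/(h+2)$.*

**Proof:** Take the inner nodes whose terms all belong to the partition. They induce a tree of weight $h+1$ and capacity $hC$. By (6) and induction, those of length $j$ cover $\Omega_j$. We can therefore attach every outer node as a leaf, which adds weight $1$ and capacity $(h+1)P$. □

**Lemma 4.5** *In the No case, $\mathsf{opt}\le Z^*+P/h$.*

**Proof:** Let $T\subseteq G$ be a tree, and delete its outer nodes. Every edge of $T$ is incident to exactly one of the remaining components. It suffices to show that, for each component $T'$, the edges of $T$ incident to $T'$ have capacity at most $(Z^*+P/h)\,w(T')$.

Let $s$ be the shortest sequence in $T'$, and let $j$ be its length. The nodes of $T'$ are obtained by appending to $s$ the members of a prefix-closed set $Q$. Let $y$ be the profile of $Q$, and write $Y=Y(y)$ and $Z=Z(y)$. Then

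$$w(T')=\ell^{-j}(1+Y),\qquad c(T')=\ell^{-j}CY .$$

Since $T$ has no cycle, it has at most one edge between $T'$ and any given outer node. The fraction of $\Omega_{j+i}$ adjacent to $T'$ in $G$ is $\ell^{-j}\mathrm{cov}(Q^i)$. By Claim 4.3, the edges of $T$ from $T'$ to outer nodes have capacity at most

$$P\ell^{-j}\sum_{i=0}^{h-j}\mathrm{cov}(Q^i)\le P\ell^{-j}\big(Z+\delta h(1+Y)\big).$$

Lemma 2.4 gives

$$PZ+CY=(1+\mu)Z-\mu Y+Z^*Y\le Z^*(1+Y).$$

The total capacity incident to $T'$ is therefore at most $(Z^*+P\delta h)\,w(T')$, and $\delta h=1/h$. □

The ratio between the bounds of Lemmas 4.5 and 4.4 tends to $\alpha^*$ as $h\to\infty$. To make the instance rational, replace $P$ and $C$ by fixed rationals that exceed them by a factor of at most $1+1/h$. This changes every density by at most the same factor. All numbers then have a polynomially bounded common denominator, so they can be scaled to polynomially bounded integers. For a sufficiently large constant $h$, an $(\alpha^*+\varepsilon)$-approximation distinguishes the two cases of Lemma 4.2. This completes the proof of Theorem 1.1. □

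## 5 Efficient approximation schemes

We now prove Theorem 1.2. We use the following result [1, 16]: in time $2^{O(k)}n\log n$ one can construct $2^{O(k)}\log n$ colorings $V\to\{1,\dots,k\}$ such that every set of at most $k$ nodes receives distinct colors under one of them.

**Lemma 5.1** *Consider either of the two node-weighted problems. Suppose we are given $k$ and $B\ge2$ such that $\mathsf{opt}\le B\sigma_0$, and some solution with at most $k$ nodes has density at least $\mathsf{opt}/(1+\varepsilon)$. Then a solution of density at least $\mathsf{opt}/(1+\varepsilon)^2$ can be found with $2^{O(k)}\varepsilon^{-1}\log B\cdot m\log n$ arithmetic operations.*

**Proof:** Try every coloring $\chi$ in the family and every $\lambda=\sigma_0(1+\varepsilon)^j\le B\sigma_0$, where $j=-1,0,1,\dots$. For a node $v$ and a color set $J$, let $f(v,J)$ be the maximum of $c(T)-\lambda w(T)$ over the trees $T\ni v$ that use each color of $J$ exactly once and no other color. The maximum of the empty set is $-\infty$. Then $f(v,\{\chi(v)\})=-\lambda w(v)$, and for $|J|\ge2$,

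$$f(v,J)=\max\big\{f(v,J_1)+f(u,J\setminus J_1)+c(uv):\ uv\in E,\ \emptyset\ne J_1\subsetneq J\big\}.$$

For paths that end at $v$, use the same recurrence with $J_1=\{\chi(v)\}$. The table and a maximizing solution are computed with $O(3^km)$ operations. We return the densest solution found over all $\chi$ and $\lambda$.

Take a coloring that is injective on the promised solution, and the largest $\lambda$ that does not exceed its density. The maximum table entry is then nonnegative, so the corresponding solution has density at least $\lambda\ge\mathsf{opt}/(1+\varepsilon)^2$. □

To obtain a small solution we average as in [15]. Suppose that the edges of an optimal solution $H$ are partitioned into feasible pieces whose weights sum to at most $(1+\varepsilon)w(H)$. Then some piece has density at least $\mathsf{opt}/(1+\varepsilon)$.

**Paths:** Let $\ell=\lceil1/\varepsilon\rceil$, and number the nodes of $H$ in order. Some residue class modulo $\ell$ has weight at most $w(H)/\ell$. Cut $H$ at the internal nodes of this class, keeping each such node in both adjacent pieces. Every piece has at most $\ell+1$ nodes, and the weights of the pieces sum to at most $(1+\varepsilon)w(H)$. Since degrees in a path are at most $2$, we have $\mathsf{opt}\le2\sigma_0$. Apply Lemma 5.1 with $k=\ell+1$ and $B=2$.

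**Trees:** Let $\ell=\lceil\Delta/\varepsilon\rceil$. If $H$ has fewer than $\ell$ edges, it is itself a small solution. Otherwise, by [15, Lemma 3.2], its edges can be partitioned into $t$ subtrees, each having between $\ell$ and $3\ell$ edges. Their node counts sum to $|V(H)|+t-1$, and $t\le|V(H)|/\ell$. Their weights thus sum to at most

$$w(H)+t\max_vw(v)\le(1+\Delta/\ell)\,w(H)\le(1+\varepsilon)\,w(H).$$

Also $c(H)\le2\sigma_0|V(H)|\max_vw(v)$, so $\mathsf{opt}\le2\Delta\sigma_0$. Apply Lemma 5.1 with $k=3\ell+1$ and $B=2\Delta$.

In both cases the ratio is at least $1-2\varepsilon$, and the factor $\varepsilon^{-1}\log B$ is absorbed into $2^{O(k)}$. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 1.2. □

## 6 Conclusions

Node weights separate the two problems of [15]. The path problem keeps an approximation scheme, which runs in near-linear time for fixed $\varepsilon$. The tree problem has approximation threshold $\alpha^*=0.716\ldots$, unless P = NP.

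The degree of the polynomial in Theorem 1.1 depends on $\varepsilon$, and we do not know whether ratio $\alpha^*-\varepsilon$ can be achieved in time $f(\varepsilon)n^{O(1)}$. Also, Theorem 1.2 gives a PTAS for trees when $\Delta=O(\log n)$, while our hard instances have polynomial $\Delta$. The intermediate range remains open.
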